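# A Near-Tight Lower Bound for Finding Associations in Sparse Data with Sublinear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BiSam algorithm of Campagna and Pagh finds the item pairs of similarity at least $\Delta$ in time nearly linear in the input size $N$ and in $W=\sum_{i<j}s(i,j)/\Delta$. Their argument for near-optimality is that the output may contain about $W$ pairs. We show that, with sublinear memory, the term $W$ is needed even when the output is smaller than the input and all other pairs are far below the threshold.

The bound is unconditional. It applies to randomized algorithms with read-only input, even if every item and every transaction comes with an arbitrary precomputed signature of its own list. Our instances have $n$ items of support $d$ and transactions of size $b$. For cosine similarity with $b\le 1/\Delta$, an algorithm with at most $n/\mathrm{poly}(b,d,\log N)$ bits of memory needs $\Omega(W/\log N)$ steps. A small-memory version of BiSam matches this up to logarithmic factors. Consequently, with $N^{1-\delta}$ bits of memory, $W$ cannot be replaced by $\sum_{i<j}(s(i,j)/\Delta)^p$ for any constant $p>1$.

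## I. Introduction

Given a sequence of transactions, each a set of items, we want the pairs of items whose similarity $s(i,j)$ reaches a threshold $\Delta$. Campagna and Pagh [1] solve this problem for cosine, Jaccard, lift, all-confidence, Dice and the overlap coefficient by sampling each pair at a rate that follows its similarity. Up to logarithmic factors, their algorithm BiSam takes time

$$N+W,\qquad W=\sum_{i<j}\frac{s(i,j)}{\Delta},$$

where $N$ is the total size of the transactions.

They observe that little more can be expected without assumptions on how the similarities are distributed, since $\Omega(W)$ pairs may qualify. This leaves open the case where few pairs qualify and $W$ comes from a great many weak co-occurrences. A pair a thousand times below the threshold costs BiSam a thousandth of a step. Could it cost a millionth? More generally, is there an exponent $p>1$ for which the time can be made nearly linear in

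$$N+W_p,\qquad W_p=\sum_{i<j}\Big(\frac{s(i,j)}{\Delta}\Big)^p\ ?$$

Output size is no obstacle here, because at most $W_p$ pairs qualify, whatever $p$ is. We show that the answer is no when working memory is polynomially smaller than the data.

We first describe the model, and then compare our results with earlier work.

### A. Time versus memory

Superlinear lower bounds for explicit problems of this kind on unrestricted machines are beyond known methods. We therefore limit the writable memory and are generous in every other respect.

Items and transactions are the *vertices* of a bipartite graph. The *list* of a transaction is its set of items, and the list of an item is the set of transactions containing it. In one *step*, an algorithm does one of two things:

1. It *probes*: it chooses a vertex and any function with $w$-bit values, and learns the value of this function on the vertex's list.
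2. It *reports* a pair of items on a write-only output.

Between steps it keeps at most $M$ bits. Computation is free, as is access to a read-only random string, and the program may depend on all size parameters. We assume $w\ge\log_2N$.

The model includes a word RAM that reads both the transactions and an inverted index. Each list may also be preprocessed on its own, at no cost, into a record of any length: a sorted array, a hash table, or a signature computed with shared randomness. What the model excludes is more than $M$ bits of storage that combines information from different lists.

### B. Previous work

*Sampling and signatures.* Running times governed by a sum of similarities also occur in the work of Cohen and Lewis [2], in min-wise hashing [3], and in distributed similarity computation [4]. Methods sensitive to squared entries exist for matrix products [5], [6], but their bounds are not of the form $N+W_2$. Christiani and Pagh [7] improve on min-wise hashing and prove lower bounds within a locality-sensitive framework.

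*Conditional lower bounds.* Under the Strong Exponential Time Hypothesis, approximating the largest intersection among $n$ sets takes $n^{2-o(1)}$ time [8], without any memory restriction. The universe there has size $n^{o(1)}$. All the sums $W_p$ then agree up to factors $n^{o(1)}$, so these instances do not distinguish between exponents.

Finding pairs with two common transactions is closely related to listing 4-cycles. Tight bounds for that problem were derived from the 3SUM hypothesis [9], [10], [11], which has since been refuted [12].

*Limited memory.* Campagna and Pagh [13] bound the space needed in one pass over the transactions. For random access, the basic method is due to Borodin and Cook [14], and we use it. It has been applied to finding equal values in an unindexed array [15], [16]. In our model an index supplies such matches for free, and the difficulty is to tell which co-occurrences are repeated.

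*Communication.* The passage from direct product theorems to tradeoffs with space appears in [17]. Our single-table argument uses the cut-and-paste property of Bar-Yossef et al. [18] and an inequality of Jayram [19], much as Braverman et al. [20] do. See [21] for recent bounds on planted problems in streams. Our product step is a martingale argument in the spirit of Drucker [22]. The communication arguments need players with conditionally independent inputs. Here every edge is known to both its endpoints, and our main technical step removes this dependence.

### C. Our results

Consider data with $n$ items of support $d=tD$ and transactions of size $b$, where a pair qualifies if it occurs in at least $t$ transactions. For cosine this means $\Delta=1/D$. For all six measures, $W=\Theta(nDb)$.

Theorem 3 shows that, with at most $n/(bdw)^{17}$ bits of memory, reporting the qualifying pairs takes

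$$\Omega\big(nD\min(b,D)/w\big)$$

steps. We assume that $b,t\ge2$, that $D\ge 2$ is a power of two, and that $n$ is large and suitably divisible. The algorithm may report any number of false positives. On the hard instances at most $n$ pairs occur together more than once.

For $b\le D$ the bound is $\Omega(W/w)$, and it does not weaken as the gap $t$ between the threshold and the background grows. For $w=\Theta(\log N)$ it is tight in our model up to logarithmic factors, for both $b\le D$ and $b>D$ (Theorem 5). With $N^{1-\delta}$ bits of memory, it follows that neither the exponent on the similarities nor the factor $1/\Delta$ in BiSam's bound can be improved polynomially (Corollary 4).

### D. Notation

We write $S_i$ for the set of transactions containing item $i$. A data set is *regular* if all $n$ items have support $d=tD$ and all transactions have size $b$. Then $N=nd$.

On regular data each of the six measures is an increasing function of $k=|S_i\cap S_j|$, and we let $\Delta$ be its value at $k=t$. For Jaccard,

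$$\frac{s(i,j)}{\Delta}=\frac kt\cdot\frac{2d-t}{2d-k},$$

and for the other five measures $s(i,j)/\Delta=k/t$. The co-occurrence counts sum to $N(b-1)/2$, so $W=\Theta(nDb)$ in every case.

A regular data set is *benign* if every pair has $k\le2$ or $t\le k\le t+2$, and at most $n$ pairs have $k\ge2$.

## II. Our construction

### A. Construction idea

We hide a few similar pairs in a random regular data set. To find the partner of an item, one can compare about $D$ of its transactions, at a cost of $b$ each. Doing this for every item takes $nDb$ steps.

Alternatively, one can take a $1/t$ fraction of the transactions and compare the items within each of them, using signatures of length about $D$. This takes $nD^2$ steps. We place the shared transactions of each planted pair according to a pairwise independent function, and show that nothing substantially better than these two methods is possible.

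### B. Implementation

Let $b,t\ge2$, let $D\ge2$ be a power of two, and put $d=tD$. Let $P\ge bdw$ be an integer exceeding a sufficiently large absolute constant. Let $n=bq\ge P^{17}$, where $P^{10}$ divides $q$.

There are $b$ *item colors*, and $d$ *transaction colors* identified with $[t]\times[D]$. Each color has $q$ vertices, indexed by $[q]$. Every vertex will have exactly one neighbor of each color on the other side. Its list is therefore an array of indices, one for each such color.

Fix a family $\mathcal F$ of functions $[t]\to[D]$ whose values at any two points are independent and uniform, with $D^2\le|\mathcal F|\le d^2$. To obtain one, take the smallest field of characteristic two with at least $\max(t,D)$ elements. Restrict its affine maps to $t$ points, project their values $\mathbb F_2$-linearly onto $\log_2D$ bits, and discard duplicates. By linearity, all the resulting functions had the same multiplicity.

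A *shape* is a set consisting of two item colors and the $t$ transaction colors in the graph of some $f\in\mathcal F$. The number of shapes is

$$L=\binom b2|\mathcal F|\le P^2 .$$

Two item colors and one transaction color lie in $|\mathcal F|/D$ shapes. One item color and two transaction colors lie in at most $(b-1)|\mathcal F|/D^2$ shapes. So any three colors that are not all on one side lie in at most $\lambda$ shapes, where

$$\lambda=\frac{|\mathcal F|\max(D,b-1)}{D^2},\qquad 1\le\lambda\le P^2. \tag{1}$$

The remaining parameters are

$$\beta=P^{-6},\qquad \eta=P^{-4},\qquad h=qP^{-10},\qquad \theta=160\beta\lambda w .$$

Note that $\beta L\le\eta$, that $\theta\ge P^{-6}$, and that both $\theta t$ and $\theta L/\lambda$ are at most $160P^{-3}$.

The data set is generated in three stages.

1. Take $\beta q$ labeled *gadgets* of each shape, $z=\beta qL\le\eta q$ in total. Independently for each color, assign distinct uniformly random vertices of that color to the gadgets whose shapes contain it.
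2. In each gadget, join both items to all $t$ transactions. The two items form a *planted pair*.
3. Between each item color and each transaction color we now have a partial matching. Independently extend each of these to a uniformly random perfect matching.

**Example.** Take cosine similarity, $b=D=1024$ and $t=32$. Almost every pair that occurs at all has similarity $\Delta/32$. We get $W\approx16N$, whereas $W_2\approx N/2$.

**Lemma 1.** *The data set is benign with probability at least $3/4$.*

*Proof.* It is always regular, and items of the same color never meet. Fix the gadgets, two items of different colors, and a transaction color $r$. Unless a common gadget joins the items in color $r$, they share a transaction of that color with probability at most $1/(q-z)\le2/q$. These accidental meetings are independent for different $r$.

The expected number of pairs with at least three accidental meetings is at most $\binom n2\binom d3(2/q)^3\le P^3/q$. The expected number with at least two is at most $\binom n2\binom d2(2/q)^2\le P^2$. Since $z\le n/2$, the failure probability is at most $P^3/q+2P^2/n\le1/4$. ∎

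## III. Analysis of running time

The analysis rests on the next lemma, which is proved in Section IV. It says that each planted pair costs about $1/\theta$ steps, and that doing much better is exponentially unlikely.

**Lemma 2.** *Run a deterministic algorithm with unlimited memory for at most $h$ steps on the random data set. If $Z$ is the number of distinct planted pairs that it reports, then*

$$\mathbf E\big[e^{Z/5}\big]\le e^{3\theta h}.$$

### A. The lower bound

Consider an algorithm with $M\le n/P^{17}$ bits of memory. Suppose that on every benign data set it takes at most $\tau$ steps in expectation, and reports each qualifying pair with probability at least $1/2$.

Stop it after $4\tau$ steps. On benign data, each planted pair is still reported with probability at least $1/4$. By Lemma 1, we can fix the random string so that the expected number of distinct planted pairs reported on the random data set is at least $3z/16$.

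Cut the run into at most $4\tau/h+1$ segments of at most $h$ steps. A segment starts in one of $2^M$ states. Each state $\xi$ defines an algorithm covered by Lemma 2, which reports $Z_\xi$ planted pairs. The actual starting state depends on the data, but Jensen's inequality gives

$$\mathbf E\Big[\max_\xi Z_\xi\Big]\le5\ln\sum_\xi\mathbf E\big[e^{Z_\xi/5}\big]\le5(M+3\theta h)\le20\theta h .$$

The last step uses $\theta h\ge q/P^{16}\ge M$. Summing over the segments,

$$3z/16\le80\theta\tau+20\theta h .$$

Since $20\theta h\le h=\eta\beta q\le z/16$, we get $\tau\ge z/(640\theta)$. Finally, by (1),

$$\frac z\theta=\frac{qL}{160\lambda w}=\frac{nD\min(b-1,D)}{320w}.$$

This proves our main result.

**Theorem 3.** *Let $b,t\ge2$, let $D\ge2$ be a power of two, and let $d=tD$. Let $P\ge bdw$ be an integer exceeding an absolute constant. Let $n\ge P^{17}$ be a multiple of $bP^{10}$, with $w\ge\log_2(nd)$.*

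*Suppose an algorithm in the model of Section I-A has at most $n/P^{17}$ bits of memory. Suppose that on every benign data set with these parameters it reports each pair with $s(i,j)\ge\Delta$ with probability at least $1/2$. Then on some such data set its expected number of steps is*

$$\Omega\left(\frac{nD\min(b,D)}{w}\right).$$

*For $b\le D$ this is $\Omega(W/w)$.*

*Discussion.* The gap $t$ enters the memory limit but not the time bound. We can therefore increase $t$ until $W_p$ is no larger than the input, while $W$ remains polynomially larger.

**Corollary 4.** *Fix $0<\delta<1$. Consider algorithms in the model of Section I-A with $N^{1-\delta}$ bits of memory and $w=\Theta(\log N)$ that report each qualifying pair with probability at least $1/2$.*

*(a) For each of the six measures and every $p>1$, there is an $\varepsilon>0$ such that no such algorithm always runs in expected time $O\big((N+W_p)^{1+\varepsilon}\big)$.*

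*(b) For cosine and every $0\le\alpha<1$, the same holds with $\Delta^{-\alpha}\sum_{i<j}s(i,j)$ in place of $W_p$.*

*Proof.* Let $b=D$ be a large power of two and let $2\le t\le b$. Put $P=b^4$ and $q=b^{\lceil70/\delta\rceil}$. Then $w=O(\log b)$, so $P\ge bdw$. Also

$$N^{1-\delta}\le n^{1-\delta}b^2\le n/b^{68}=n/P^{17}.$$

Theorem 3 gives a lower bound of $\Omega(nb^2/\log N)$, and $b=N^{\Omega(\delta)}$.

For (a), take $t=\lceil b^{1/p}\rceil$. In a benign data set, at most $n$ pairs have $s(i,j)/\Delta>1/t$, and these have $s(i,j)/\Delta\le4$. Hence

$$W_p=O(n+W/t^{p-1})=O(n+Nb/t^p)=O(N).$$

The lower bound is $\Omega(Nb^{1-1/p}/\log N)$, which is polynomially larger.

For (b), take $t=3$. Then $N=3nb$ and $\Delta^{-\alpha}\sum s(i,j)=O(nb^{1+\alpha})$. Both are polynomially smaller than the lower bound. ∎

### B. Matching upper bounds

BiSam stores all its samples, which takes more memory than we allow. On regular data, the two standard methods of Section II-A avoid this.

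Let $\mu$ be a large constant times $\log N$. Use the random string to sample each transaction with probability $\varphi=\min(1,\mu/t)$. This is BiSam's sampling rule when all supports are equal. Accept a pair if it lies in at least $3\varphi t/4$ sampled transactions. By Chernoff bounds, the following all hold with probability $1-N^{-3}$:

- every pair with at least $t$ common transactions is accepted;
- no pair with at most $t/2$ common transactions is accepted;
- every item lies in $O(\mu D)$ sampled transactions.

We abort if the last condition is violated.

The first method takes the items one at a time. It reads all sampled transactions containing the current item and counts the other items in them. This takes $O(n\mu Db)$ steps.

The second takes the sampled transactions one at a time. It fetches the sampled part of $S_i$ for every item $i$ in the current transaction, and reports an accepted pair at its first sampled common transaction. This takes $O(n\mu^2D^2)$ probes. On benign data there are $O(n)$ reports in expectation.

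Both methods store $O(\mu Db)$ words, so we have the following.

**Theorem 5.** *In the model of Section I-A with $w=\Theta(\log N)$, the qualifying pairs of a benign data set can be found with high probability using $O(Db\log^2N)$ bits of memory and $O(nD\min(b,D)\log^2N)$ expected steps.*

Thus, on benign data and with memory between $O(Db\log^2N)$ and $n/P^{17}$ bits, the complexity is $nD\min(b,D)$ up to logarithmic factors. In particular, the condition $b\le D$ in the last sentence of Theorem 3 cannot be relaxed by more than logarithmic factors.

## IV. Analysis of success probability

We now prove Lemma 2. We first analyze a game played on independent random tables. A table represents the lists of all neighbors of one vertex. We then show that a player of this game can imitate an algorithm running on our data set.

### A. A game on independent tables

A *table* is specified by a color $c$ and a set $C$ of excluded colors from the other side. A shape is *admissible* if it contains $c$ and avoids $C$. The table has a hidden *mark*, which equals each admissible shape with probability $\beta$ and is otherwise blank.

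There is a row for every color $u$ on the side opposite to $c$, and a column for every color $c'\ne c$ on the side of $c$. Each column has an independent uniform value $Y_{c'}\in[q]$. The entry $X[u,c']$ equals $Y_{c'}$ if the mark contains both $u$ and $c'$. All other entries are independent and uniform in $[q]$.

A player may adaptively create up to $2h$ independent tables, at cost 1 each. The moves on a table are as follows.

| Move | Effect | Cost |
|---|---|---|
| Ask | Learn any $w$-bit function of one row. | 1 |
| Test | Learn whether a given entry has a given value. | 1 if it does, otherwise 0 |
| Name | Claim that the mark contains column $c'$ and that $Y_{c'}=y$. | 0 |
| Pair | If $c$ is a transaction color, claim that the mark contains two given item colors. | 1 |

A correct claim *wins* the table. Its mark, entries and column values are then disclosed, and it receives no more moves. An incorrect claim is answered "no". A table may receive at most $n^2$ moves, of which at most $2h$ are Name claims.

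**Lemma 6.** *For every deterministic strategy on a single table,*

$$\mathbf E\big[2^{\mathrm{wins}}e^{-\theta\cdot\mathrm{cost}}\big]\le1 .$$

*Proof.* Define the *blind run* by answering every claim "no" and stopping if the cost reaches $\Gamma=\lfloor1/\theta\rfloor$. Its transcript $\Pi$ is a function of $X$. Let $G$ be its cost, including creation. Let $\gamma\ge1$ be the expectation of $G$ when $X$ is uniform.

*Information.* The transcript is determined by the serial numbers and answers of the paid moves, since every free move is answered "no". A serial number takes at most $2w$ bits. This gives a prefix-free encoding of length at most $4wG$. Hence, for uniform $X$,

$$I(\Pi;X)\le4w\gamma .$$

For an admissible shape $K$ and a row $u\in K$, let $X[u,K]$ be the block of entries of row $u$ whose columns lie in $K$. By (1), each entry belongs to at most $\lambda$ of these blocks, counted with multiplicity.

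Order all entries and expand each $I(\Pi;X[u,K])$ by the chain rule. The entries are independent, so conditioning a term on all earlier entries can only increase it. Therefore

$$\sum_K\ \sum_{\text{rows }u\in K}I(\Pi;X[u,K])\le\lambda I(\Pi;X)\le4\lambda w\gamma. \tag{2}$$

*Distance.* Fix $K$ and a vector $y$ of values for its columns. For a set $A$ of rows in $K$, let $Q_A$ be the law of $\Pi$ when $X[u,K]=y$ for all $u\in A$ and the other entries are uniform. Write $\psi_A=\sqrt{Q_A}$, a unit vector, and put

$$H(A)=\|\psi_A-\psi_\emptyset\|_2^2 .$$

Let $R$ be the set of all rows in $K$. We use Jayram's inequality [19],

$$H(R)\le4\sum_{u\in R}H(\{u\}), \tag{3}$$

and recall its proof. Each answer depends on one row, so the tables giving a fixed transcript form a product set over the rows. For disjoint $A$ and $B$ this implies $Q_AQ_B=Q_\emptyset Q_{A\cup B}$ pointwise. Hence $\|\psi_A-\psi_B\|^2=H(A\cup B)$.

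Any vectors satisfy $\sum_{i<j}\|v_i-v_j\|^2\le k\sum_i\|v_i-v_0\|^2$, where $i,j$ range over $[k]$. So for disjoint sets $A_1,\dots,A_k$ with $k$ even, merging them in uniformly random pairs multiplies $\sum_iH(A_i)$ by at most $k/(k-1)$ in expectation. Start from the singletons, pad with empty sets to a power of two, and merge repeatedly. Since $\prod_{j\ge1}(1-2^{-j})^{-1}<4$, we obtain (3).

The quantity $H(\{u\})$ is at most the Kullback–Leibler divergence of $Q_{\{u\}}$ from $Q_\emptyset$. Averaged over uniform $y$, this divergence equals $I(\Pi;X[u,K])$. Thus (2) and (3) give

$$\sum_K\mathbf E_y\,H(R)\le16\lambda w\gamma. \tag{4}$$

*Winning.* Let $\mathcal A_{K,y}$ be the event that the blind run contains a claim that is correct for $(K,y)$, or reaches cost $\Gamma$. The true run agrees with the blind run until a correct claim or the cutoff. So a win with mark $K$ and values $y$ implies $\mathcal A_{K,y}$.

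Under $Q_\emptyset$ the transcript is independent of $y$, so a Name claim is correct with probability at most $1/q$. A Pair claim is correct for at most $\lambda$ shapes. The cutoff is reached with probability at most $\gamma/\Gamma$. Therefore

$$\sum_K\mathbf E_y\,Q_\emptyset(\mathcal A_{K,y})\le\frac{2hL}q+\lambda\gamma+\frac{L\gamma}\Gamma\le3\lambda\gamma .$$

For every event $\mathcal A$ we have $Q_R(\mathcal A)\le2Q_\emptyset(\mathcal A)+2H(R)$, because $x^2\le2x'^2+2(x-x')^2$. Together with (4), this gives

$$\Pr[\text{win}]\le\beta(6\lambda\gamma+32\lambda w\gamma)\le\theta\gamma/4 .$$

With probability at least $1/2$ the mark is blank. Then $X$ is uniform and the true cost is at least $G$. As $\theta G\le1$, we have $e^{-\theta G}\le1-\theta G/2$, and so

$$\mathbf E\big[e^{-\theta\cdot\mathrm{cost}}\big]\le1-\theta\gamma/4 .$$

The expectation in the lemma is at most $\Pr[\text{win}]+\mathbf E[e^{-\theta\cdot\mathrm{cost}}]\le1$. ∎

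**Lemma 7.** *The inequality of Lemma 6 holds for every player in the full game, with wins and costs summed over all tables.*

*Proof.* Fix the player's coins. Every answer concerns one table. Given the whole history, the tables are therefore independent, and each is conditioned only on its own history.

Define the *value* of a table as the largest conditional expectation of its final $2^{\mathrm{wins}}e^{-\theta\cdot\mathrm{cost}}$, over all ways of continuing on that table alone. A new table has value at most 1 by Lemma 6. A move cannot increase the value of its table in expectation, and it leaves the other values unchanged.

The product of the values is thus a supermartingale starting at 1, and the game is finite. Stopping is always a possible continuation, so the final product is at least $2^{\mathrm{wins}}e^{-\theta\cdot\mathrm{cost}}$. ∎

### B. Exposing the data set

Fix the algorithm of Lemma 2. For the analysis only, we reveal the data set as the algorithm runs. Before a probe we *open* the vertex concerned, and before a report we open both items. No vertex is opened twice, so there are at most $2h$ openings. Opening $x$ has two parts.

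1. If $x$ is in no previously exposed gadget, reveal the shape of its gadget, or that it has none. This is a *shape draw*. If there is a gadget, expose it by revealing its other $t+1$ members, one at a time. We call $x$ its *root*. Members on the side opposite to $x$ are *near*, and the other members on the side of $x$ are *far*.
2. Reveal, one at a time, the neighbors of $x$ not already determined by an exposed gadget or an earlier opening.

Each revelation of a member or a neighbor is a *name draw*. A vertex is *seen* once it has been chosen for opening or returned by a name draw. A name draw that returns a seen vertex is a *repeat*.

An opening involves at most $P$ vertices. So both the number of name draws and the number of seen vertices are at most

$$\sigma=2hP=2qP^{-9}\le\eta q .$$

The sequence $\omega$ of all outcomes is the *record*. It determines the run of the algorithm and the number $Z(\omega)$. At a shape draw for $x$, call a shape admissible if it contains the color of $x$ and no color of a previously opened neighbor of $x$.

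**Lemma 8.** *Condition on the record so far.*

*(a) In a name draw, every vertex has probability at most $2/q$, and every unseen vertex has probability at most $1/(q-\sigma)$.*

*(b) In a shape draw, each admissible shape has probability between $(1-4\eta)\beta$ and $(1+3\eta)\beta$. Other shapes have probability zero.*

*Proof.* Condition also on the labels of the exposed gadgets. The record places three restrictions on the assignment of vertices to gadgets:

- Revealed members have their given positions.
- Vertices found to have no gadget are unoccupied.
- If a non-gadget edge $\{v,x\}$ has been revealed, then $x$ is in no gadget whose shape contains the color of $v$.

The number of gadget edges between any two colors is fixed. So all assignments obeying these restrictions make the revealed non-gadget edges equally likely, and the assignment is uniform among them. In particular, given all other positions, an unrevealed member is uniform on a set of between $q-z-\sigma\ge(1-2\eta)q$ and $q$ vertices. Given the whole assignment, a new non-gadget neighbor is also uniform on at least $(1-2\eta)q$ vertices.

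This proves the first bound in (a). The second holds because unseen vertices of one color are interchangeable.

For (b), a shape containing the color of an opened neighbor $v$ would put $x$ in the gadget of $v$, which would already be exposed. So only admissible shapes occur.

An unexposed gadget of admissible shape occupies $x$ with probability at most $(1+3\eta)/q$. Hence $x$ is occupied with probability at most $2\eta$. Whenever no other gadget occupies $x$, the given gadget does so with conditional probability at least $1/q$. Its overall probability is thus at least $(1-2\eta)/q$. Finally, each shape has between $\beta q-2h=(1-2\eta)\beta q$ and $\beta q$ unexposed gadgets. ∎

We give each outcome a *weight*, and let $\mathrm{wt}(\omega)$ be the product of the weights in $\omega$.

| Outcome | Weight |
|---|---|
| An unseen vertex | $1/q$ |
| A repeat | $1/(4q)$ |
| A given admissible shape | $\beta(1-\eta)^t$ |
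| No gadget, when $a$ shapes are admissible | $1-a\beta$ |

All sums below range over records of positive probability.

**Lemma 9.** $\displaystyle\sum_\omega\Pr[\omega]^2/\mathrm{wt}(\omega)\le e^{\theta h}$.

*Proof.* The sum is the expectation of a product with one factor per draw, namely the conditional probability of the outcome divided by its weight. We bound the conditional expectation of each factor using Lemma 8.

For a name draw it is at most

$$\frac q{q-\sigma}+\sigma\cdot\frac2q\cdot8=1+O(P^{-9}).$$

For a shape draw, a gadget appears with probability at most $2\eta$, and the factor is then at most $1+O(\eta t)$. Otherwise the factor is at most

$$\frac{1-(1-4\eta)a\beta}{1-a\beta}\le1+8\eta^2 .$$

The conditional expectation is therefore at most $1+O(\eta^2t)=1+O(P^{-7})$.

There are at most $2hP$ name draws and $2h$ shape draws, so the sum is at most $\exp(O(hP^{-7}))$. This is at most $e^{\theta h}$, because $\theta\ge P^{-6}$ and $P$ is large. ∎

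### C. Simulating the algorithm

**Lemma 10.** $\displaystyle\sum_\omega\mathrm{wt}(\omega)\,(3/2)^{Z(\omega)}\le e^{5\theta h}$.

*Proof.* We construct a player who runs the algorithm without a data set.

*The player.* For each opened vertex, the player keeps a list whose entries are explicit values or references into a single row of one table. A probe can then be answered with at most one Ask. Moves on a table already won are unnecessary, since its entries are disclosed.

Some opened vertices own a table. When the table of $v$ is won, the player declares a gadget *known*. Its root is $v$, its shape is the mark, and its far members are given by the column values. The player reads its near members from the list of $v$, using at most $t$ Asks.

To open a vertex $x$ of color $c$ and index $y$, the player proceeds as follows.

1. Make the Name claim $(c,y)$ on every table that has column $c$ and is not yet won.
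2. Find the previously opened vertices whose lists contain $x$, using Tests for entries that are references. Call this set $U_x$, and enter its members explicitly in the list of $x$.
3. If $x$ belongs to a known gadget, enter its gadget neighbors explicitly. Fill the remaining entries with fresh uniform values. Create no table.
4. Otherwise, choose a uniformly random *parent* in $U_x$. Let the remaining entries of the list of $x$ refer to row $c$ of the parent's table. If $U_x$ is empty or the parent has no table, use fresh uniform values instead. Create a table for $x$, with color $c$ and with the colors of $U_x$ excluded.

When the algorithm reports items $i,j$ of different colors, the player makes the Pair claim for their colors on the table of the parent of $i$, provided that table exists and is not yet won.

If these instructions ever conflict, the player stops. This will not happen on the events considered below. The player makes at most $2h$ Name claims per table, and at most $4h^2$ Tests and $h+2ht$ other moves in total. The limits of the game are therefore respected.

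*Following a record.* Let $\mathcal E_\omega$ be the event that the following conditions hold at every opening of a vertex $x$ in $\omega$.

- (i) If $x$ has a shape draw, the mark of its table is the drawn shape, or blank if there is no gadget. The column values in that shape are the indices of the far members.
- (ii) If $x$ is a near member of an exposed gadget that is not yet known, its parent is the root of that gadget, and its own table is blank.
- (iii) Every entry of the list of $x$ that is revealed by a name draw in this opening has the value specified by $\omega$.

We show by induction that on $\mathcal E_\omega$ the player's lists agree with $\omega$, and we bound the conditional probability of each opening. By (i) and (ii), the marked tables are exactly those of the roots of exposed gadgets. So every known gadget is an exposed gadget. Also, when a far member is opened, step 1 makes its gadget known if it was not already. After step 1 there are thus three cases.

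*Case 1: $x$ is in no exposed gadget.* An edge from $x$ to a parent is not a gadget edge, so the mark of the parent's table, if there is one, does not contain $c$. Row $c$ then consists of independent uniform values. It has not been used before, since the parent has only one neighbor of color $c$. So, with or without a parent's table, the non-explicit entries of $x$ are fresh and uniform. They correspond to the name draws for near members and for new non-gadget neighbors. Far members correspond to column values of the new table. Each name draw is matched with probability $1/q$, and the shape draw with probability $\beta$ or $1-a\beta$.

*Case 2: $x$ is a near member of a gadget not yet known.* Condition (ii) has probability at least $(1-\eta)/|U_x|$. Given (ii), row $c$ of the root's table contains the far members in the correct columns. Its other entries are fresh and uniform, so each name draw is matched with probability $1/q$.

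*Case 3: $x$ is in a known gadget.* Its explicit entries are correct, and each name draw is matched by the player's coins with probability $1/q$.

Let $\rho_x$ count the repeats that return $x$, and let $\rho=\sum_x\rho_x$. In Cases 1 and 2, the opening of each member of $U_x$ included a name draw returning $x$. Hence

$$|U_x|\le1+\rho_x\le2^{\rho_x}. \tag{5}$$

A gadget has at most $t$ near members, so the factors $1-\eta$ from Case 2 are covered by the weight of its shape. Multiplying over all openings gives

$$\Pr[\mathcal E_\omega]\ge\mathrm{wt}(\omega)\,4^\rho\,2^{-\rho}=\mathrm{wt}(\omega)\,2^\rho. \tag{6}$$

The events $\mathcal E_\omega$ are disjoint. At the first draw where two records differ, they prescribe different values for the same random variable.

*Wins.* On $\mathcal E_\omega$, suppose a planted pair $i,j$ is reported, and let $v$ be the root of its gadget. If $v$ is an item, the other item is a far member, and the table of $v$ is won at the latest when that item is opened. If $v$ is a transaction, then $i$ is a near member. Either the gadget is known before the report, or $v$ is the parent of $i$ and the Pair claim wins. Different planted pairs have different roots, so $\mathrm{wins}\ge Z(\omega)$.

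*Cost.* Creations cost at most $2h$. Asks and Pair claims cost at most $h+t\cdot\mathrm{wins}$. Tests cost at most $\sum_x|U_x|$. The bound $|U_x|\le1+\rho_x$ from (5) also holds in Case 3 if we leave out gadget edges, and known gadgets have $2t\cdot\mathrm{wins}$ edges in total. On $\mathcal E_\omega$ we therefore have

$$\mathrm{cost}\le5h+\rho+3t\cdot\mathrm{wins}.$$

Since $P$ is large, $e^\theta\le2$ and $2e^{-3\theta t}\ge3/2$. Lemma 7 and (6) now give

$$1\ge\sum_\omega\mathrm{wt}(\omega)\,2^\rho e^{-\theta\rho}e^{-5\theta h}(3/2)^{Z(\omega)}\ge e^{-5\theta h}\sum_\omega\mathrm{wt}(\omega)(3/2)^{Z(\omega)} .\qquad∎$$

*Proof of Lemma 2.* We have $e^{1/5}\le\sqrt{3/2}$. By the Cauchy–Schwarz inequality and Lemmas 9 and 10,

$$\mathbf E\big[e^{Z/5}\big]\le\Big(\sum_\omega\frac{\Pr[\omega]^2}{\mathrm{wt}(\omega)}\Big)^{1/2}\Big(\sum_\omega\mathrm{wt}(\omega)(3/2)^{Z(\omega)}\Big)^{1/2}\le e^{3\theta h}.\qquad∎$$

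## V. Variants and extensions

Both consequences below assume the parameters and the memory limit of Theorem 3, with $w=\Theta(\log N)$.

### A. Listing 4-cycles

Take $t=2$ and $b=d=2D$. A benign data set is then a $d$-regular bipartite graph with $n$ vertices on each side and at most $6n$ four-cycles. Listing these cycles reports every qualifying pair, so it takes $\Omega(nd^2/\log n)$ steps.

Enumerating the paths of length two from each vertex, as Chiba and Nishizeki [23] do, takes $O(nd^2)$ time and $O(d^2)$ words on these graphs. For this range of degree and memory, their method is thus optimal up to a logarithmic factor. The bound in [11] covers larger degrees and unrestricted memory, but assumes the 3SUM hypothesis.

### B. External memory

Suppose the lists and their signatures are on a read-only disk with blocks of $B$ words, and the output is write-only. Transferring a block amounts to $O(B)$ probes or reports. For $b\le D$, Theorem 3 therefore gives a lower bound of $\Omega(W/(B\log N))$ I/Os. This does not cover algorithms that use the disk as scratch space, such as IOBiSam [1].

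## VI. Conclusion

For sparse data with $b\le D$ and memory polynomially smaller than the input, the sum of similarities in BiSam's running time is necessary up to logarithmic factors. This remains so with a small output, a polynomial gap below the threshold, and free signatures for all items and transactions.

We have not tried to optimize the exponent 17, and reducing it would extend the theorem to denser data. Our argument needs many pairs to be reported, so it gives no bound for deciding whether one similar pair exists. It also leaves open whether time nearly linear in $N+W_p$, for some $p>1$, is possible with unrestricted memory.
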